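# THE BEST RATE EXPONENT OF MAXIMUM LIKELIHOOD ON A COMMON REGULAR LINEAR SIEVE FOR DATA WITH AN ADMIXTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sieve maximum likelihood estimators of the principal density in a two-component mixture with known varying concentrations. The two densities are bounded away from zero and infinity, have Hölder smoothness $\beta_1$ and $\beta_2$, and are fitted in the same linear space. Under a nondegeneracy condition on the concentrations, we find the best exponent of the $L_2$ rate over all regular sieves, meaning those with Lebesgue constant $N^{o(1)}$ and reproducing kernel at most $N^{1-\eta}$. Such a sieve can attain the minimax rate if and only if $\beta_1\le\max\{1,\min(2\beta_2,1+\beta_2)\}$. If the admixture is merely continuous, no regular sieve improves on the exponent $1/3$ of the histogram, however smooth the principal density is. In an intermediate range the best exponent is attained by a new sieve, and not by histograms or piecewise polynomials on uniform partitions.

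*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 41A40.

*Key words and phrases.* Mixture with varying concentrations, sieve maximum likelihood, lower bound, saturation.

## 1. Introduction and survey of the literature

Suppose that a laboratory value is recorded for $N$ patients whose diagnoses are uncertain. Patient $j$ has the disease under study with a known probability $w_j$, so the recorded value has density
$$w_jh_1(x)+(1-w_j)h_2(x).$$
The density of interest is $h_1$. The admixture $h_2$ describes all the conditions that can be mistaken for the disease, and it need not be as smooth as $h_1$.

Lodatko and Maĭboroda [6] estimate $(h_1,h_2)$ by maximizing the likelihood over pairs of step functions on one partition. If both densities are Hölder of order $\beta\le1$, their Theorem 3.3 gives the $L_2$ rate $N^{-\gamma}$ for every $\gamma<\beta/(4\beta+1)$. They leave the improvement of this rate open. One can try to sharpen the analysis, and one can replace step functions by splines, wavelets or another linear space. We determine how much these two steps can give together.

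Let $h_i$ have smoothness $\beta_i$, where $\beta_1>0$ and $\beta_2\ge0$. Put $\beta^*=\max\{1,\min(2\beta_2,1+\beta_2)\}$ and
$$
b=\begin{cases}\beta_1,&\beta_1\le\beta^*,\\[2pt] 1+\beta_2,&\beta_1>\beta^*,\ \beta_2\ge1,\\[2pt] 1+\beta_2\dfrac{\beta_1-1}{\beta_1-\beta_2},&\beta_1>\beta^*,\ \beta_2<1,\end{cases}
\qquad\gamma^*=\frac b{2b+1}.\tag{1}
$$
Assume that the densities are bounded away from zero and infinity, and that the concentrations of the impure observations vary (conditions (A) and (B) below). We prove that $\gamma^*$ is the best exponent for $h_1$ over all regular linear sieves common to the two components. Thus the method can exploit at most one derivative more than the admixture has. We also prove that for $\beta_2<1/2$ and $\beta_1\ge1$, piecewise linear functions give a strictly worse exponent than step functions.

Section 2 defines the estimators. The theorems are stated in Section 3 and proved in Section 4.

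Linear kernel and wavelet estimators for this model are studied in [9, 8]. Their bias does not involve $h_2$, so the loss found here is caused by the likelihood method and not by the problem. Minimax rates for grouped data with unknown concentrations and equally smooth components are found in [3]. For a smoothed likelihood estimator, $L_1$ rates with exponents below $1/4$ are proved in [13]. The general theory of sieves [12] bounds the error of the pair $(h_1,h_2)$, which is governed by $\min(\beta_1,\beta_2)$.

The closest negative result known to us is that of Fan and Zhang [4]. In varying coefficient regression, they show that a local polynomial fit with one bandwidth is suboptimal for the smoother coefficient. For a positive result with separate penalties in additive models, see [5]. These papers treat particular smoothers, whereas our bound holds for every regular linear space.

Two ideas behind our proof have older relatives. One is the identity $P(f\,Pg)=Pf\,Pg$, which Moy [7] used to characterize conditional expectations. The other is Voiculescu's obstruction [11] to finite rank operators almost commuting with an operator that has absolutely continuous spectrum. We use neither result directly.

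## 2. The setting of the problem

For each $N$ we observe independent variables $\xi_1,\dots,\xi_N$ in $[0,1]$. The density of $\xi_j$ is $a_j^\top h$, where $h=(h_1,h_2)^\top$ and $a_j=(w_j,1-w_j)^\top$. The known numbers $w_j\in[0,1]$ may depend on $N$. Angle brackets denote averages over $j$. Put
$$B=\langle aa^\top\rangle,\qquad \mu_i=\langle(1-w)^i\rangle .$$
Fix $0<u<1<U$ and $c_0>0$. We use the following conditions, the last two for all large $N$:

- **(A)** $u\le h_i\le U$ for $i=1,2$;
- **(B₀)** $\det B\ge c_0$;
- **(B)** $\mu_1\mu_3-\mu_2^2\ge c_0$.

Conditions (A) and (B₀) are those of [6]. Note that
$$\det B=\frac1{2N^2}\sum_{i,j}(w_i-w_j)^2,\qquad \mu_1\mu_3-\mu_2^2=\frac1{2N^2}\sum_{i,j}(1-w_i)(1-w_j)(w_i-w_j)^2 .$$
Hence (B) implies (B₀). If the $w_j$ are bounded away from 1, the two are equivalent up to the value of $c_0$. Under (B₀) the eigenvalues of $B$ lie in $[c_0,1]$.

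For $\beta>0$ let $C^\beta$ be the Banach space of functions on $[0,1]$ whose derivative of order $\lceil\beta\rceil-1$ is Hölder of order $\beta-\lceil\beta\rceil+1$. Let $C^0=C[0,1]$. For a fixed $L>0$, let $\mathcal F$ be the set of pairs of densities that satisfy (A) and $\|h_i-1\|_{C^{\beta_i}}\le L$.

Let $V=V_N$ be a nonrandom space that contains the constants and is spanned by bounded real Borel functions $\phi_1,\dots,\phi_K$, orthonormal in $L_2[0,1]$. The orthogonal projection $P$ onto $V$ has kernel $k(x,y)=\sum_i\phi_i(x)\phi_i(y)$. Put
$$Q=\mathrm{Id}-P,\qquad D=\sup_xk(x,x)\ge K,\qquad\Lambda=\sup_x\int_0^1|k(x,y)|\,dy\ge1 .$$
We usually omit the index $N$. Throughout, the truncation levels satisfy $0<u_N\to0$, $U_N\to\infty$ and $U_N=N^{o(1)}$, as do the logarithmic levels of [6, Theorem 3.3]. Let
$$\mathcal H_N=\Big\{g\in V:\ \int_0^1 g=1,\ u_N\le g\le U_N\Big\}.$$
The estimator is any measurable choice of
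$$\hat h=(\hat h_1,\hat h_2)^\top\in\operatorname*{arg\,max}_{g\in\mathcal H_N^2}\ \sum_{j=1}^N\ln a_j^\top g(\xi_j).\tag{2}$$
For step functions on $K$ equal intervals, this is the nonparametric estimator of [6].

We call the sieve $(V_N)$ **regular** if $\Lambda=N^{o(1)}$ and $D\le N^{1-\eta}$ for some $\eta\in(0,1)$ and all large $N$. We call it **stable** if moreover $\sup_N\Lambda<\infty$. Bounds on $D$ and $\Lambda$ are the usual assumptions in series estimation; see [2]. Suppose that $K\le N^{1-\eta'}$ for some $\eta'>0$. Then histograms, piecewise polynomials and splines of fixed degree on uniform partitions are stable, and trigonometric polynomials are regular.

We need one more family of spaces. Split $[0,1]$ into $M$ equal *blocks*, and split each block into $n\ge r+1$ equal *cells*. Let $V(M,n,r)$ consist of the functions that on every block are the sum of

- a polynomial of degree at most $r$, and
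- a function that is constant on cells and orthogonal on the block to all such polynomials.

The choice $r=0$ gives histograms, and $n=r+1$ gives piecewise polynomials (see the proof of Lemma 4.7).

For comparison, the linear estimator $N^{-1}\sum_j(B^{-1}a_j)_1k(\cdot,\xi_j)$ has mean $Ph_1$ and integrated variance $O(K/N)$. With piecewise polynomials it attains the rate $N^{-\beta_1/(2\beta_1+1)}$ for every $\beta_2$. This is the classical minimax rate for a pure sample from $h_1$. It is also minimax on $\mathcal F$, since data with $h_2\equiv1$ can be simulated from a pure sample.

## 3. Main results

The letters $c$ and $C$ denote positive constants that do not depend on $N$ or $h$ and may change from line to line. The first theorem is the lower bound.

**Theorem 3.1.** *Let condition (B) hold.*

1. *For every regular sieve,*
$$\sup_{h\in\mathcal F}\mathsf P_h\Big\{\|\hat h_1-h_1\|_2>c\,N^{-\gamma^*}\big(\Lambda^4U_N\ln^2N\big)^{-1/(2b+1)}\Big\}\to1 .$$
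2. *For every stable sieve and every $\gamma>\gamma^*$, there is a pair $h\in\mathcal F$, not depending on $N$, such that*
$$\limsup_{N\to\infty}\mathsf P_h\big\{\|\hat h_1-h_1\|_2>N^{-\gamma}\big\}=1.\tag{3}$$
*If $\gamma>(1+\beta_2)/(3+2\beta_2)$, then $h_1$ can be chosen among the three functions $1$, $1+c\cos2\pi x$ and $1+c\sin2\pi x$.*

The exponent $\gamma^*$ is attained, with no logarithmic loss.

**Theorem 3.2.** *Let condition (B₀) hold, and put $K_0=N^{1/(2b+1)}$. If $\beta_1\le1$ or $\beta_2=0$, take the histogram sieve with $\lceil K_0\rceil$ cells. Otherwise take $V(M,n,r)$ with*
$$r=\lceil\max(\beta_1,\beta_2)\rceil-1,\qquad M=\lceil K_0^\theta\rceil,\qquad n=(r+1)\lceil K_0^{1-\theta}\rceil,$$
*where $\theta=\beta_2/(\beta_1-\beta_2)$ in the third case of (1) and $\theta=1$ in the other two. This sieve is stable, and*
$$\sup_{h\in\mathcal F}\mathsf P_h\big\{\|\hat h_1-h_1\|_2>CN^{-\gamma^*}\big\}\to0 .$$

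In particular, for $\beta_1\le1$ the estimator of [6] attains the minimax rate with no smoothness of the admixture. The most obvious refinement of that estimator behaves differently.

**Theorem 3.3.** *Let condition (B) hold. Let $V_N$ consist of all piecewise polynomials of degree at most $r$ on $M_N\le N^{1-\eta}$ equal intervals, where $r\ge1$ and $\eta>0$ are fixed. For every $\gamma>2\beta_2/(4\beta_2+1)$, relation (3) holds for some $h\in\mathcal F$ with $h_1\equiv1$.*

In the third case of (1) we have $b-2\beta_2=(1-\theta)(1-\beta_2)>0$, and $b>1$ if $\beta_2>0$. So for $0<\beta_2<1$ and $\beta_1>\beta^*$, the sieve of Theorem 3.2 is faster than both piecewise polynomials and histograms. For example, $\beta_1=2$ and $\beta_2=1/2$ give the following exponents.

| Estimator or bound | Exponent |
|---|---|
| Bound of [6] | any $\gamma<1/6$ |
| (2) with histograms | $1/3$ |
| (2) with piecewise polynomials | at most $1/3$ |
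| (2) with the best regular sieve | $4/11$ |
| Minimax | $2/5$ |

## 4. Proofs of theorems

The lower bound has two parts. A small error of $\hat h_1$ forces $V$ to have small dimension, to approximate smooth functions well, and to be nearly closed under multiplication (Lemma 4.5). These three demands conflict (Lemma 4.6).

In Lemmas 4.1–4.3 the sieve is regular, and (A) and (B₀) hold. "With high probability" means with probability tending to 1, uniformly in $h$ and in the nonrandom functions $g$ involved.

Let $V^0=\{v\in V:\int v=0\}$ and $W=V^0\times V^0$. The projection $P^0$ onto $V^0$ has kernel $k^0=k-1$. Projections act on vectors coordinatewise. For a positive pair $g$ and $z\in(0,\infty)^2$, put
$$S(g)=\frac1N\sum_{j=1}^N\frac{a_j\,k^0(\cdot,\xi_j)}{a_j^\top g(\xi_j)}\in W,\qquad I(z)=\Big\langle\frac{aa^\top}{a^\top z}\Big\rangle .$$
Then $N\,(S(g),v)$ is the derivative of the log-likelihood at $g$ in the direction $v\in W$. Since $I(g)g=\langle a\rangle$ is constant,
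$$\mathsf E_hS(g)=P^0\big[I(g)(h-g)\big].\tag{4}$$
Define a symmetric operator $\hat{\mathcal I}$ on $W$ by
$$(\hat{\mathcal I}v,v)=\frac1N\sum_{j=1}^N\Big(\frac{a_j^\top v(\xi_j)}{a_j^\top h(\xi_j)}\Big)^2 .$$
Its expectation is $\mathcal Iv=P^0[I(h)v]$, whose spectrum lies in $[c_0/U,1/u]$.

We shall use one moment bound several times. Let $Y_j=f_j(\xi_j)k^0(\cdot,\xi_j)$ with nonrandom functions $|f_j|\le C$, and let $Z=N^{-1/2}\sum_j(Y_j-\mathsf EY_j)$. Then $\|Y_j\|_2^2\le CD$ and $\mathsf E\|Y_j\|_2^2\le CK$. The covariance operator $\Sigma$ of $Z$ has norm at most $C$. Splitting $\|Z\|_2^2$ into its diagonal and off-diagonal parts, which are uncorrelated, gives
$$\mathsf E\|Z\|_2^2\le CK,\qquad\operatorname{Var}\|Z\|_2^2\le\frac{CDK}N+2\operatorname{tr}\Sigma^2\le CK.\tag{5}$$

**Lemma 4.1.**

1. *With high probability, $\|\hat{\mathcal I}-\mathcal I\|\le N^{-\eta/3}$.*
2. *On this event and for large $N$, every $g\in\mathcal H_N^2$ with $g_1,g_2\le2U$ satisfies $\|\hat h-g\|_2\le CU_N\|S(g)\|_2$. The factor $U_N$ can be dropped if $\sqrt D\,\|S(g)\|_2\le c$.*
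3. *Let $g$ be nonrandom with $g_1,g_2\ge u/2$, and let $K\le K'_N\to\infty$. With high probability, $\|S(g)-\mathsf E_hS(g)\|_2^2\le CK'_N/N$.*

*Proof.* We use the matrix Bernstein inequality [10, Theorem 1.4]. For independent centered symmetric $d\times d$ matrices with $\|X_j\|\le\rho$ and $\|\sum\mathsf EX_j^2\|\le s^2$, it states that
$$\mathsf P\Big\{\Big\|\sum X_j\Big\|\ge t\Big\}\le2d\exp\Big(-\frac{t^2}{2s^2+2\rho t/3}\Big).$$
The operator $\hat{\mathcal I}$ is a sum of independent nonnegative operators of norm at most $CD/N$, and its mean is bounded. So we may take $\rho=s^2=CN^{-\eta}$ and $d\le2N$. This gives assertion 1.

Put $v=\hat h-g$. The set $\mathcal H_N^2$ is convex, so $(S(\hat h),v)\ge0$. Therefore
$$(S(g),v)\ge(S(g)-S(\hat h),v)=\frac1N\sum_j\frac{(a_j^\top v(\xi_j))^2}{a_j^\top g(\xi_j)\;a_j^\top\hat h(\xi_j)}\ge\frac{c\,\|v\|_2^2}{\|\hat h\|_\infty}.$$
Thus $\|v\|_2\le C\|\hat h\|_\infty\|S(g)\|_2$. Assertion 2 follows from the bounds $\|\hat h\|_\infty\le CU_N$ and $\|\hat h\|_\infty\le C+\sqrt D\|v\|_2$.

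Assertion 3 follows from (5) and Chebyshev's inequality. □

**Lemma 4.2.** *Suppose that $h=\mathbf 1:=(1,1)^\top$, or that $V$ is a histogram space and $h\in V^2$. Put $v=\mathcal I^{-1}S(h)$. With high probability,*
$$\|\hat h-h-v\|_2\le N^{-\eta/4}\|S(h)\|_2 .$$
*Moreover, along any subsequence on which $K\to\infty$,*
$$\mathsf P_{\mathbf 1}\Big\{\|\hat h_1-1\|_2>\tfrac12\sqrt{K/N}\Big\}\to1.\tag{6}$$

*Proof.* Let $p=12/\eta$. Hölder's inequality and interpolation between the $L_1$ and $L_2$ norms of $k(x,\cdot)$ give
$$\|f\|_\infty\le\Lambda^{1-2/p}D^{1/p}\|f\|_p,\qquad f\in V.$$
For each $x$, the summands of $S(h)(x)$ are centered, are bounded by $CD/N$, and have total variance at most $CD/N$. Rosenthal's inequality gives $\mathsf E\|S(h)\|_p^p\le C(D/N)^{p/2}$. Hence $\mathsf E\|S(h)\|_\infty\le C\Lambda N^{-5\eta/12}$, and $\|S(h)\|_\infty\le N^{-\eta/3}$ with high probability.

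In both cases, multiplication by $I(h)^{-1}$ preserves $V^2$. So $v=I(h)^{-1}(S(h)-\lambda)$, where the constant vector $\lambda$ is fixed by $\int v=0$. It follows that $\|v\|_\infty\le CN^{-\eta/3}$, and $h+v\in\mathcal H_N^2$ for large $N$.

Put $t_j=a_j^\top v(\xi_j)/a_j^\top h(\xi_j)$. The identity $(1+t)^{-1}=1-t+t^2/(1+t)$ gives, for $z\in W$,
$$(S(h+v),z)=\big((\mathcal I-\hat{\mathcal I})v,z\big)+\frac1N\sum_j\frac{t_j^2}{1+t_j}\,\frac{a_j^\top z(\xi_j)}{a_j^\top h(\xi_j)} .$$
The last term is at most $C\|v\|_\infty(\hat{\mathcal I}v,v)^{1/2}(\hat{\mathcal I}z,z)^{1/2}$ in absolute value. Thus $\|S(h+v)\|_2\le CN^{-\eta/3}\|S(h)\|_2$ with high probability. Lemma 4.1(2) yields the first claim.

If $h=\mathbf 1$, then $v_1=N^{-1}\sum_j(B^{-1}a_j)_1k^0(\cdot,\xi_j)$, and
$$N\mathsf E\|v_1\|_2^2=(B^{-1})_{11}(K-1)\ge K-1.$$
Now (6) follows from the first claim and from (5), applied to $v_1$ and to $S(h)$. □

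The admixture affects $\hat h_1$ through the quadratic map
$$q(\psi)=P(P\psi\cdot Q\psi).$$
This map vanishes when $V$ is closed under multiplication, as it is for histograms.

**Lemma 4.3.** *Let $\bar\Lambda\ge\Lambda$ and $\tau=c_1\bar\Lambda^{-2}$, where $c_1$ is a sufficiently small constant. Let $\psi$ be real with $\int\psi=0$ and $\|\psi\|_\infty\le1$, and put $h^t=(1,1+t\psi)^\top$. There is a holomorphic map $v(t)$ from the disc $|t|<\tau$ to the complexification of $W$ with $\|v(t)\|_\infty\le1/2$. For real $t$ it is real and satisfies $\mathsf E_{h^t}S(\mathbf 1+v(t))=0$. Its first coordinate satisfies*
$$v_1''(0)=2\,\frac{\mu_1\mu_3-\mu_2^2}{\det B}\,q(\psi).\tag{7}$$

*Proof.* Put $\Psi=(0,\psi)^\top$. By (4), the equation to be solved is $v=\Phi_t(v)$, where
$$\Phi_t(v)=tP\Psi+B^{-1}P^0\big[(I(\mathbf 1+v)-B)(t\Psi-v)\big],\qquad I(\mathbf 1+v)=\Big\langle\frac{aa^\top}{1+a^\top v}\Big\rangle .$$
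Consider the complex ball $\|v\|_\infty\le\rho:=2c_1/\bar\Lambda$. The first term of $\Phi_t$ has norm at most $\rho/2$. The second has norm at most $C\bar\Lambda\rho^2$ and Lipschitz constant at most $C\bar\Lambda\rho=2Cc_1$. For small $c_1$, the map $\Phi_t$ therefore sends the ball into itself and contracts it by a factor $1/2$. Its iterates starting from 0 are holomorphic in $t$, are real for real $t$, and converge uniformly. Let $v(t)$ be their limit.

Since $v(0)=0$, the equation gives $v(t)=tP\Psi+O(t^2)$. Substituting this back and using $\int P\psi\,Q\psi=0$, we obtain
$$v(t)=tP\Psi-t^2B^{-1}\langle(1-w)^2a\rangle\,q(\psi)+O(t^3).$$
The first row of $B^{-1}$ is $(\mu_2,\ \mu_2-\mu_1)/\det B$, and $\langle(1-w)^2a\rangle=(\mu_2-\mu_3,\ \mu_3)^\top$. This gives (7). □

The higher order terms of $v_1(t)$ may be much larger than the quadratic one. The next lemma shows that they cannot cancel it for most $t$.

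**Lemma 4.4.** *Let $F$ be holomorphic in the unit disc, with values in the complexification of a Euclidean space. Suppose that $F$ is real on the real axis and $\|F\|\le1$. Let $0<\varepsilon\le1/e$ and $0\le\delta\le1/4$. If $\|F\|\le\varepsilon$ on $[-1/3,1/3]$ outside a set of relative measure $\delta$, then*
$$\|F''(0)\|\le C\varepsilon^{1-3\sqrt\delta}\ln^2(1/\varepsilon).$$

*Proof.* Taking inner products with real unit vectors, we may assume that $F$ is scalar. Let $G$ be its Taylor polynomial of degree $d=\lceil\ln(1/\varepsilon)\rceil$. Cauchy's estimates give $|F-G|\le3^{-d}\le\varepsilon$ on $[-1/3,1/3]$.

The Remez inequality [1, §5.1] implies the following. If a real polynomial of degree at most $d$ is bounded by 1 on an interval outside a set of relative measure $\delta$, then it is bounded by $\big((1+\sqrt\delta)/(1-\sqrt\delta)\big)^d$ on the whole interval. Hence $|G|\le2\varepsilon e^{3d\sqrt\delta}$ on $[-1/3,1/3]$. Two applications of Bernstein's inequality for derivatives at interior points give $|F''(0)|=|G''(0)|\le Cd^2\varepsilon e^{3d\sqrt\delta}$. □

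Let $C_0^\beta=\{f\in C^\beta:\int f=0\}$, and put
$$\alpha=\sup\{\|Q\varphi\|_2:\varphi\in C_0^{\beta_1},\ \|\varphi\|_{C^{\beta_1}}\le1\},\qquad
\kappa=\sup\{\|q(\psi)\|_2:\psi\in C_0^{\beta_2},\ \|\psi\|_{C^{\beta_2}}\le1\}.$$
We also need the bilinear map
$$T(\varphi,\chi)=P(P\varphi\,Q\chi+Q\varphi\,P\chi)=\tfrac12\big(q(\varphi+\chi)-q(\varphi-\chi)\big).$$
Its norm from $C_0^{\beta_2}\times C_0^{\beta_2}$ to $L_2$ lies between $2\kappa$ and $4\kappa$.

**Lemma 4.5.** *Let (B) hold, let the sieve be regular, and let $\varepsilon_N=N^{-\gamma+o(1)}$ with $0<\gamma<1/2$. Put $p_N(h)=\mathsf P_h\{\|\hat h_1-h_1\|_2\le\varepsilon_N\}$.*

1. *Suppose that $\inf_{\mathcal F}p_N$ is bounded away from zero along a subsequence. Then, for large $N$ in this subsequence,*
$$K\le4N\varepsilon_N^2,\qquad\alpha\le C\varepsilon_N,\qquad\kappa\le C\Lambda^4U_N\varepsilon_N\ln^2N.$$
*Here $C$ depends only on $u$, $U$, $L$ and $c_0$.*
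2. *Suppose that the sieve is stable and $\liminf p_N(h)>0$ for each $h\in\mathcal F$ with $h_1\equiv1$. Then $K\le4N\varepsilon_N^2$ for large $N$, and $\kappa\le N^{-\gamma+o(1)}$.*

*Proof.* If $K>4N\varepsilon_N^2$ infinitely often, then $K\to\infty$ along those $N$, and (6) gives $p_N(\mathbf 1)\to0$ along them. This proves both bounds for $K$.

Since $\hat h_1\in V$,
$$p_N(h)>0\quad\text{implies}\quad\|Qh_1\|_2\le\varepsilon_N.\tag{8}$$
Taking $h=(1+c\varphi,1)^\top$ gives the bound for $\alpha$.

Let $\psi$ lie in the unit ball of $C_0^{\beta_2}$. Apply Lemma 4.3 with $c_1\le\min(L,1-u,U-1)$, so that $h^t\in\mathcal F$ for real $|t|<\tau$. Then apply Lemma 4.1 with $g=\mathbf 1+v(t)$ and $K'_N=4N\varepsilon_N^2$. It shows that, under $h^t$,
$$\|\hat h_1-1-v_1(t)\|_2\le CU_N\varepsilon_N$$
with high probability. If $p_N(h^t)$ is bounded away from zero, this event meets the event $\{\|\hat h_1-1\|_2\le\varepsilon_N\}$ for large $N$. We obtain the nonrandom inequality
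$$\|v_1(t)\|_2\le CU_N\varepsilon_N.\tag{9}$$

In case 1 take $\bar\Lambda=\Lambda$. For large $N$ in the subsequence, (9) holds for all $t$ and $\psi$ at once. Apply Lemma 4.4 to $F(z)=v_1(\tau z)$ with $\delta=0$. By (7) and (B),
$$2c_0\tau^2\|q(\psi)\|_2\le CU_N\varepsilon_N\ln^2N,$$
which is the bound for $\kappa$.

In case 2 take $\bar\Lambda=\sup_N\Lambda$, so that $\tau$ does not depend on $N$. Fix $\psi$. For each real $t$, inequality (9) holds for all $N\ge N(t)$. By dominated convergence, the measure of the set of $t$ where it fails tends to zero. Lemma 4.4 with $\delta=\delta_N\to0$ gives $\|q(\psi)\|_2\le N^{-\gamma+o(1)}$.

Hence, for each $\gamma'<\gamma$, the continuous bilinear maps $N^{\gamma'}T$ are pointwise bounded in $N$. By the Banach–Steinhaus theorem, applied in each argument in turn, their norms are bounded. Thus $\kappa=O(N^{-\gamma'})$ for every $\gamma'<\gamma$. □

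The next lemma involves no probability and holds for every space $V$ of Section 2. Write $e_s(x)=e^{2\pi isx}$.

**Lemma 4.6.** *For all integers $1\le m\le K$,*
$$\Lambda\max_{1\le s\le m}\|Qe_s\|_2+\kappa\,(mK)^{\beta_2}\ge c\,\frac mK.\tag{10}$$
*Moreover, $\Lambda\alpha+\kappa\ge cK^{-b}$. The constants depend only on $\beta_1$ and $\beta_2$.*

*Proof.* Extend $P$, $Q$ and $T$ complex linearly, and denote the left side of (10) by $\Delta$. Expanding $\varphi=P\varphi+Q\varphi$ gives
$$P(\varphi\,Q\chi)=T(\varphi,\chi)+P\big(Q\varphi\,(Q\chi-P\chi)\big).$$
We have $T(e_s,1)=0$ and $\|Qe_\nu-Pe_\nu\|_\infty\le3\Lambda$. For $s,\nu\neq0$ we have $\|T(e_s,e_\nu)\|_2\le C\kappa|s\nu|^{\beta_2}$. Therefore
$$\|P(e_s\,Qe_\nu)\|_2\le C\Delta,\qquad1\le|s|\le m,\quad0\le\nu\le K.\tag{11}$$

Put $\omega(\nu)=\|Pe_\nu\|_2^2$. Then
$$\begin{aligned}(e_sQe_\nu,\,Pe_{\nu+s})&=\omega(\nu+s)-(e_sPe_\nu,\,Pe_{\nu+s}),\\ (Pe_\nu,\,e_{-s}Qe_{\nu+s})&=\omega(\nu)-(e_sPe_\nu,\,Pe_{\nu+s}).\end{aligned}$$
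Subtracting and using (11), we get
$$|\omega(\nu+s)-\omega(\nu)|\le C\Delta,\qquad 1\le s\le m,\quad0\le\nu\le K-s .$$

By Parseval's identity, $\sum_{\nu\in\mathbb Z}\omega(\nu)=K$. Also $\omega(0)=1$ and $\omega(-\nu)=\omega(\nu)$. So $\omega(\nu_0)<1/2$ for some $1\le\nu_0\le K$. One can pass from 0 to $\nu_0$ in at most $2K/m$ steps of length at most $m$. Hence $1/2\le C\Delta K/m$, which is (10).

For the second assertion, use $\|Qe_s\|_2\le C\alpha s^{\beta_1}$ and consider the three cases of (1).

- In the first case, $\|Qe_{\nu_0}\|_2^2>1/2$ gives $\alpha\ge cK^{-\beta_1}$.
- In the second case, take $m=1$ in (10).
- In the third case, take $m=\lceil K^\theta\rceil$ with $\theta=\beta_2/(\beta_1-\beta_2)\in[0,1)$. Then $(mK)^{\beta_2}\le m^{\beta_1}$, so
$$\Lambda\alpha+\kappa\ge cK^{-1}m^{1-\beta_1}\ge cK^{-1-\theta(\beta_1-1)}=cK^{-b}.\qquad\square$$

*Proof of Theorem 3.1.* Let $\varepsilon_N=c_2(N^b\Lambda^4U_N\ln^2N)^{-1/(2b+1)}$. If assertion 1 fails with the constant $c_2$, then Lemma 4.5(1) applies. Together with Lemma 4.6 it gives, for infinitely many $N$,
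$$C\Lambda^4U_N\varepsilon_N\ln^2N\ge(4N\varepsilon_N^2)^{-b}.$$
This means that $c_2^{2b+1}\ge4^{-b}/C$, which is false for small $c_2$.

In assertion 2 we may decrease $\gamma$ and so assume $\gamma<1/2$. Put $\varepsilon_N=N^{-\gamma}$, and suppose that (3) fails for every $h\in\mathcal F$. Then $\liminf p_N(h)>0$ for every $h\in\mathcal F$. By (8) and the Banach–Steinhaus theorem, $\alpha=O(N^{-\gamma})$. Lemmas 4.5(2) and 4.6 now give
$$N^{-\gamma+o(1)}\ge cN^{-b(1-2\gamma)}.$$
Thus $\gamma\le\gamma^*$, a contradiction.

Finally, suppose only that (3) fails whenever $h_1$ is one of the three listed functions. Lemma 4.5(2) still applies, and (8) gives $\|Qe_1\|_2=O(N^{-\gamma})$. Inequality (10) with $m=1$ yields $\gamma\le(1+\beta_2)(1-2\gamma)$, that is, $\gamma\le(1+\beta_2)/(3+2\beta_2)$. □

We turn to the upper bound. Let $A$ be the operator of averaging over cells.

**Lemma 4.7.** *For $V=V(M,n,r)$ we have $K=Mn$, $D\le CK$ and $\Lambda\le C$. The operator $R=P-A$ has norm at most $C/n$, both in $L_2$ and in the supremum norm. For $0<\beta\le r+1$,*
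$$\|Qf\|_\infty\le CM^{-\beta}n^{-\min(\beta,1)}\|f\|_{C^\beta}.\tag{12}$$
*The constants depend only on $r$ and $\beta$.*

*Proof.* The operators act on each block separately, so rescale a block to $[0,1]$. Let $\mathcal P$ be the space of polynomials of degree at most $r$, and let $\mathcal S$ be the space of functions constant on cells. A polynomial with zero mean on each of $n\ge r+1$ cells has at least $r+1$ zeros. So $A$ is injective on $\mathcal P$. Also $\mathcal S\cap\mathcal P^\perp=\mathcal S\ominus A\mathcal P$. Hence each block contributes dimension $n$, and $R$ is the projection onto $\mathcal P$ minus the projection onto $A\mathcal P$.

Let $\ell=(\ell_0,\dots,\ell_r)^\top$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Gamma$ be the Gram matrix of $A\ell$. We have $\|A\ell-\ell\|_\infty\le C/n$. Since $\Gamma$ is invertible for every $n\ge r+1$, it follows that $\|\Gamma^{-1}-\mathrm{Id}\|\le C/n$. The kernel of $R$ is
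$$\ell(x)^\top\ell(y)-(A\ell)(x)^\top\Gamma^{-1}(A\ell)(y),$$
and it is therefore bounded by $C/n$. This gives the bounds for $R$, $D$ and $\Lambda$.

Return to the original scale and let $\|f\|_{C^\beta}\le1$. On each block subtract from $f$ its Taylor polynomial of degree $\lceil\beta\rceil-1$, and call the remainder $f_0$. Then $|f_0|\le CM^{-\beta}$. The oscillation of $f_0$ on a cell is at most $CK^{-\beta}$ if $\beta\le1$, and at most $CM^{1-\beta}/K$ if $\beta>1$. Now (12) follows from $Qf=(f_0-Af_0)-Rf_0$. □

*Proof of Theorem 3.2.* In all cases $K\asymp K_0$, so $\sqrt{K/N}\asymp K^{-b}\asymp N^{-\gamma^*}$. The sieve is stable by Lemma 4.7.

First let $\beta_1\le1$ or $\beta_2=0$, so that $b=\min(\beta_1,1)$. The set of maximizers in (2) depends only on the cells that contain the observations. Its law is thus the same under $h$ and under $Ph$, and $Ph$ satisfies (A). Lemmas 4.2 and 4.1(3), whose proofs apply to all maximizers at once, give $\|\hat h-Ph\|_2\le C\sqrt{K/N}$ with high probability. It remains to note that $\|Qh_1\|_2\le CK^{-b}$.

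Now let $\beta_1>1$ and $\beta_2>0$, so that $b>1$. Put $\sigma=\min(\beta_2,1)$ and $g=Ph$. By (12), for large $N$ we have $g\in\mathcal H_N^2$ and $u/2\le g_i\le2U$. Let $A_0$ be the operator of averaging over blocks. Since $RA_0=0$,
$$\|Ah-A_0h\|_\infty\le CM^{-\sigma},\qquad\|g-Ah\|_\infty=\|R(h-A_0h)\|_\infty\le CM^{-\sigma}/n.$$
The map $I$ is Lipschitz on $[u/2,\infty)^2$. Write
$$I(g)=I(A_0h)+\big[I(Ah)-I(A_0h)\big]+\big[I(g)-I(Ah)\big],$$
and regard the three terms as multiplication operators on $L_2$.

- The first term commutes with $P$.
- The second has norm at most $CM^{-\sigma}$ and commutes with $A$. Its commutator with $P=A+R$ thus has norm at most $CM^{-\sigma}/n$.
- The third has norm at most $CM^{-\sigma}/n$.

Since $PQ=0$, formula (4) gives $\|\mathsf E_hS(g)\|_2\le CM^{-\sigma}n^{-1}\|Qh\|_2$. By (12),
$$\|Qh_1\|_2+\|\mathsf E_hS(g)\|_2\le C\big(M^{-\beta_1}n^{-1}+M^{-\sigma-\beta_2}n^{-1-\sigma}\big).\tag{13}$$

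In the first two cases of (1) we have $M\asymp K$ and $b=\min(\beta_1,\beta_2+\sigma)$, so the right side of (13) is $O(K^{-b})$. In the third case $\sigma=\beta_2$ and $(MK)^{\beta_2}\asymp M^{\beta_1}$. Both terms in (13) are then of order $M^{1-\beta_1}/K\asymp K^{-b}$.

Lemma 4.1(3) now gives $\|S(g)\|_2\le CK^{-b}$ with high probability. Since $\sqrt D\,K^{-b}\to0$, Lemma 4.1(2) applies without the factor $U_N$. Hence
$$\|\hat h_1-h_1\|_2\le\|\hat h-g\|_2+\|Qh_1\|_2\le CK^{-b}.\qquad\square$$

*Proof of Theorem 3.3.* The sieve is $V(M,r+1,r)$, so it is stable. Let $q_0$ be the map $q$ for $M=1$. The polynomial $\ell_1\ell_r$ has degree exactly $r+1$, so
$$\big(q_0(\ell_1+\ell_{r+1}),\ell_r\big)=\int_0^1\ell_1\ell_r\ell_{r+1}\ne0 .$$
The map $q_0$ is continuous on $L_2$. Hence $q_0(\psi_0)\neq0$ for some infinitely differentiable $\psi_0$ with zero mean and compact support in $(0,1)$.

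Extend $\psi_0$ periodically and put $\psi(x)=cM^{-\beta_2}\psi_0(Mx)$. This function lies in the unit ball of $C_0^{\beta_2}$, and
$$\|q(\psi)\|_2=c^2M^{-2\beta_2}\|q_0(\psi_0)\|_2.$$
Thus $\kappa\ge cK^{-2\beta_2}$.

We may assume $\gamma<1/2$. If (3) failed for all $h\in\mathcal F$ with $h_1\equiv1$, Lemma 4.5(2) would give $\gamma\le2\beta_2(1-2\gamma)$. This contradicts the choice of $\gamma$. □

For histograms, $\|Qe_1\|_2\ge c/K$, so $\alpha\ge c/K$. Lemma 4.5(1) then shows that their exponent cannot exceed $1/3$, as stated in Section 3.

## 5. Concluding remarks

Under conditions (A) and (B), formula (1) gives the best exponent for the method of [6] over all regular linear sieves. For stable sieves with $U_N=C\ln N$, the upper and lower bounds differ by the factor $(\ln N)^{3/(2b+1)}$. We have not removed this factor.

Condition (B) cannot be replaced by (B₀) in the lower bound. If every $w_j$ equals 0 or 1, the likelihood splits and the admixture has no effect on $\hat h_1$.

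The lower bound concerns the nonparametric case, with one nonrandom linear space used for both components as in [6]. It does not cover a separate sieve for each component, penalized or nonlinear sieves, or spaces whose Lebesgue constants grow like a power of $N$.
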